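# A Short Proof of the Learning Rates for Discrete Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowak-Vila, Bach and Rudi bounded the excess risk of least-squares structured prediction, with high probability, by an explicit constant of the loss times $n^{-1/4}$. They also obtained faster rates under low noise. Their proof invokes an operator-theoretic analysis of kernel ridge regression.

We give a short, self-contained proof. It uses one expansion of a square and McDiarmid's inequality, each applied twice. The bound holds for every sample size, has explicit constants, and improves the confidence factor from $\tau^2$ to $1+\sqrt{2\tau}$.

The constants in the original statements need small corrections, and we give examples showing that these are necessary.

## 1 Introduction

In multilabel prediction and ranking, the number of possible outputs is exponential in the number of labels. The main theorem of Nowak-Vila, Bach and Rudi [1, Thm. 3.1] explains why learning remains possible. It bounds the excess risk of the quadratic surrogate estimator by a multiple of $\mathsf A\,n^{-1/4}$, where $\mathsf A$ is read off a factorization of the loss matrix. A proof has to answer two questions:

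*(1) how well does ridge regression estimate a vector-valued conditional mean?*

*(2) how much of the regression error survives decoding into a discrete output?*

The difficulty lies in (1), where two approaches are standard. (a) Operator methods [2, 3, 4, 5] compare the regularized inverse of the empirical covariance with the population covariance. This is the route of [1], which quotes [2, Thm. 5]. (b) Exchangeability arguments [6] are more elementary, but they bound the error only in expectation.

This note contains the following.

- A complete proof of the main theorem that takes neither route (Sec. 3.1). The only result quoted without proof is McDiarmid's inequality.
- A derivation of the low-noise results [1, Thm. 3.5, Cor. 3.6] from one pointwise inequality (Sec. 3.2), which also covers general surrogates (Appendix A).
- Counterexamples to the statements of [1] at the points where we correct them (Appendix B).

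## 2 Background

Let $\mathcal Y$ and $\mathcal Z$ be finite sets, $L:\mathcal Z\times\mathcal Y\to\mathbb R$ a loss, and $(x_i,y_i)_{i=1}^n$ independent samples from a distribution $P$ on $\mathcal X\times\mathcal Y$. Write
$$\mathcal E(f)=\mathbb E\,L(f(X),Y),\qquad \ell(z,x)=\mathbb E[L(z,Y)\mid X=x].$$

Let $k$ be a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal H$. Put $k_x=k(x,\cdot)$ and assume $\kappa^2=\sup_x k(x,x)<\infty$. We write $|\cdot|$ for the Euclidean norm and $\|g\|_{L^2}^2=\int|g|^2\,dP_{\mathcal X}$.

### 2.1 Quadratic Surrogate method

For $\lambda>0$, the quadratic surrogate (QS) estimator of [2] is
$$\widehat f_n(x)=\operatorname*{arg\,min}_{z\in\mathcal Z}\sum_{i=1}^n\alpha_i(x)L(z,y_i),\qquad \alpha(x)=(K+n\lambda I)^{-1}\big(k(x,x_i)\big)_{i=1}^n,$$
where $K_{ij}=k(x_i,x_j)$. Ties are broken by a fixed order on $\mathcal Z$.

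**A concentration inequality.** McDiarmid's inequality [7] concerns a function $\Phi$ of $n$ independent variables that changes by at most $c_i$ when only the $i$-th variable changes. It states that $\Phi\le\mathbb E\Phi+(\frac\tau2\sum_i c_i^2)^{1/2}$ with probability at least $1-e^{-\tau}$. Throughout, $\tau>0$ and
$$t=1+\sqrt{2\tau}.$$
We use the following standard consequence (cf. [8, Ch. 4]).

**Lemma 2.1.** *Let $W_1,\dots,W_n$ be independent random vectors in a separable Hilbert space, with $\|W_i\|\le w_i$ for constants $w_i$. With probability at least $1-e^{-\tau}$,*
$$\Big\|\sum_i (W_i-\mathbb EW_i)\Big\|\le t\Big(\sum_i w_i^2\Big)^{1/2}.$$

*Proof.* Call the left side $\Phi$. By independence, $(\mathbb E\Phi)^2\le\mathbb E\Phi^2=\sum_i\mathbb E\|W_i-\mathbb EW_i\|^2\le\sum_iw_i^2$. Apply McDiarmid's inequality with $c_i=2w_i$. ∎

## 3 Main Results

We first prove the $n^{-1/4}$ bound (Thm. 3.1), and then its refinement under low noise (Thm. 3.3 and Cor. 3.4).

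### 3.1 Affine decomposition

Following [1], suppose that
$$L(z,y)=F_z\cdot U_y+c,\qquad F_z,U_y\in\mathbb R^r,\quad c\in\mathbb R. \tag{1}$$
Define
$$g^*(x)=\mathbb E[U_Y\mid X=x],\qquad \widehat g(x)=\sum_i\alpha_i(x)U_{y_i},\qquad d(v)=\operatorname*{arg\,min}_{z}F_z\cdot v .$$
The constant $c$ affects no minimization over $z$. Hence $f^\star=d\circ g^*$ minimizes $\mathcal E$, and $\widehat f_n=d\circ\widehat g$.

Let $\|F\|_\infty=\max_z|F_z|$ and $U_{\max}=\max_{y,j}|U_{yj}|>0$. The constants of [1] are
$$\mathsf A=\sqrt r\,\|F\|_\infty U_{\max},\qquad Q=\max_{j}\|g_j^*\|_{\mathcal H}/U_{\max}.$$
We also write $\bar Q=\max(Q,1)$ and $\bar\kappa=\max(\kappa,1)$.

**Theorem 3.1 (Statistical complexity).** *Assume Eq. (1) and $g_1^*,\dots,g_r^*\in\mathcal H$. Let $n\ge1$ and $\lambda=n^{-1/2}$. With probability at least $1-2e^{-\tau}$,*
$$\mathcal E(\widehat f_n)-\mathcal E(f^\star)\;\le\;2\|F\|_\infty\|\widehat g-g^*\|_{L^2}\;\le\;2\,\mathsf A\,(1+Q)\,\bar\kappa\,t\;n^{-1/4}. \tag{2}$$

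*Proof.* Put $B=\sqrt r\,U_{\max}$, so that $|U_y|\le B$ and $\sum_j\|g_j^*\|_{\mathcal H}^2\le B^2Q^2$. We compare both $\widehat g$ and $g^*$ with the fit to noiseless data,
$$\tilde g(x)=\sum_i\alpha_i(x)\,g^*(x_i).$$

*Step 1: expanding a square.* For $u\in\mathcal H$, set
$$a=(K+n\lambda I)^{-1}\big(u(x_i)\big)_{i=1}^n,\qquad \tilde u=\sum_ia_ik_{x_i},\qquad b=u-\tilde u .$$
Then $b(x_i)=u(x_i)-(Ka)_i=n\lambda a_i$, so $\langle\tilde u,b\rangle_{\mathcal H}=\sum_ia_ib(x_i)=n\lambda|a|^2$. Expanding $\|\tilde u+b\|_{\mathcal H}^2$ and dropping $\|\tilde u\|_{\mathcal H}^2$ gives
$$2n\lambda|a|^2+\|b\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2. \tag{3}$$

*Step 2: the noise.* For $u=k_x$ we have $a=\alpha(x)$. So Eq. (3) gives $|\alpha(x)|^2\le\kappa^2/(2n\lambda)$ for every $x$.

Condition on $x_1,\dots,x_n$. The functions $W_i=\alpha_i(\cdot)U_{y_i}$ are then independent random vectors in a finite-dimensional subspace of $L^2$, and $\sum_i(W_i-\mathbb EW_i)=\widehat g-\tilde g$. Their norms are at most $w_i=B\|\alpha_i\|_{L^2}$, and
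$$\sum_iw_i^2=B^2\int|\alpha|^2\,dP_{\mathcal X}\le B^2\kappa^2n^{-1/2}.$$
By Lemma 2.1, with probability at least $1-e^{-\tau}$,
$$\|\widehat g-\tilde g\|_{L^2}\le B\kappa\,t\,n^{-1/4}. \tag{4}$$

*Step 3: the bias.* Apply Lemma 2.1 to $W_i=\frac1n k_{x_i}\otimes k_{x_i}\in\mathcal H\otimes\mathcal H$, with $w_i=\kappa^2/n$. We have $\langle b\otimes b,\,k_x\otimes k_x\rangle=b(x)^2$ and $\|b\otimes b\|=\|b\|_{\mathcal H}^2$. By Cauchy–Schwarz, with probability at least $1-e^{-\tau}$,
$$\|b\|_{L^2}^2\le\frac1n\sum_ib(x_i)^2+\frac{t\kappa^2}{\sqrt n}\|b\|_{\mathcal H}^2\qquad\text{for all }b\in\mathcal H\text{ simultaneously.}$$

Now take $u=g_j^*$ in Step 1. Since $K$ is symmetric, $\tilde u=\tilde g_j$, so $b=g_j^*-\tilde g_j$. Using $b(x_i)=n\lambda a_i$, $\lambda=n^{-1/2}$ and then Eq. (3), we get
$$\|g_j^*-\tilde g_j\|_{L^2}^2\le\lambda\big(n\lambda|a|^2+t\kappa^2\|b\|_{\mathcal H}^2\big)\le\lambda\,t\,\bar\kappa^2\,\|g_j^*\|_{\mathcal H}^2 .$$
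Summing over $j$ gives
$$\|g^*-\tilde g\|_{L^2}\le BQ\,\bar\kappa\sqrt t\;n^{-1/4}. \tag{5}$$

*Step 4: decoding.* Let $g:\mathcal X\to\mathbb R^r$ be measurable, $f=d\circ g$, and $\Delta(x)=\ell(f(x),x)-\ell(f^\star(x),x)$. By the definition of $d$, we have $(F_{f(x)}-F_{f^\star(x)})\cdot g(x)\le0$. Therefore
$$0\le\Delta(x)\le(F_{f(x)}-F_{f^\star(x)})\cdot\big(g^*(x)-g(x)\big)\le2\|F\|_\infty\,|g(x)-g^*(x)|. \tag{6}$$
Since $\mathcal E(f)-\mathcal E(f^\star)=\int\Delta\,dP_{\mathcal X}\le\|\Delta\|_{L^2}$, taking $g=\widehat g$ gives the first inequality in Eq. (2). The second follows by adding Eqs. (4) and (5), because $\|F\|_\infty B=\mathsf A$ and $t\ge1$. ∎

**Remark 3.2 (Relation to the original statement).** Thm. 3.1 of [1] asserts the bound $C\,\mathsf AQ\kappa\tau^2n^{-1/4}$ with probability $1-8e^{-\tau}$, for a universal constant $C$. This is vacuous for $\tau\le2$, and for $\tau>2$ we have $t\le1+\tau\le\tau^2$. So Eq. (2) gives, under the same hypotheses and with the same probability,
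$$\mathcal E(\widehat f_n)-\mathcal E(f^\star)\le4\,\mathsf A\,\bar Q\,\bar\kappa\,\tau^2\,n^{-1/4}.$$
When $Q,\kappa\ge1$, this is exactly the printed bound, with $C=4$. In general the bars are necessary: if either one is removed, the statement is false for every universal $C$ (Example B.1).

The loss enters Eq. (2) through the same constant $\mathsf A$ as in [1], so we do not repeat its evaluation for particular losses. As one example, the Hamming loss on $\{-1,1\}^m$ is $\frac12-\frac{z\cdot y}{2m}$, which gives $\mathsf A=\frac12$ for every $m$.

### 3.2 Improved rates under low-noise assumption

The margin at $x$ is $\gamma(x)=\min_{z\ne f^\star(x)}\ell(z,x)-\ell(f^\star(x),x)$. For $p\ge0$, let $\gamma_p\in(0,\infty)$ be any constant such that
$$P_{\mathcal X}(\gamma\le s)\le\gamma_p\,s^p\qquad\text{for all }s>0. \tag{7}$$

The $p$-noise condition of [1] is $P_{\mathcal X}(\gamma\le s)=o(s^p)$ as $s\to0$. It provides such a constant: if $P_{\mathcal X}(\gamma\le s)\le s^p$ for $s\le s_0$, take $\gamma_p=\max(1,s_0^{-p})$. By Markov's inequality, one may also take $\gamma_p=\mathbb E\,\gamma(X)^{-p}$ whenever this is finite. This moment is the constant produced by the proof in [1] (see Example B.2).

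The surrogate risk $\mathcal R(g)=\mathbb E|g(X)-U_Y|^2$ satisfies $\mathcal R(g)-\mathcal R(g^*)=\|g-g^*\|_{L^2}^2$.

**Theorem 3.3 (Improved comparison inequality).** *Assume Eqs. (1) and (7). For every square-integrable $g:\mathcal X\to\mathbb R^r$,*
$$\mathcal E(d\circ g)-\mathcal E(f^\star)\le\gamma_p^{\frac1{p+2}}\Big(16\|F\|_\infty^2\big(\mathcal R(g)-\mathcal R(g^*)\big)\Big)^{\frac{p+1}{p+2}}.$$

*Proof.* Let $\Delta$ be as in Step 4. If $0<\Delta(x)\le s$, then $\gamma(x)\le s$. If $\Delta(x)>s$, then $\Delta(x)\le\Delta(x)^2/s$. So for every $s>0$,
$$\Delta\le s\,1(\gamma\le s)+\Delta^2/s. \tag{8}$$
Put $M=4\|F\|_\infty^2\|g-g^*\|_{L^2}^2$. By Eq. (6), $\|\Delta\|_{L^2}^2\le M$, and we may assume $M>0$. Integrating Eq. (8) with $s=(M/\gamma_p)^{1/(p+2)}$ gives
$$\int\Delta\,dP_{\mathcal X}\le\gamma_ps^{p+1}+\frac Ms=2\gamma_p^{\frac1{p+2}}M^{\frac{p+1}{p+2}}\le\gamma_p^{\frac1{p+2}}(4M)^{\frac{p+1}{p+2}}.\qquad∎$$

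Taking $g=\widehat g$ and inserting the second inequality of Eq. (2) gives the fast rate.

**Corollary 3.4 (Improved rates).** *Under Eq. (7) and the hypotheses of Thm. 3.1, with probability at least $1-2e^{-\tau}$,*
$$\mathcal E(\widehat f_n)-\mathcal E(f^\star)\le\gamma_p^{\frac1{p+2}}\Big(16\,\mathsf A^2(1+Q)^2\,\bar\kappa^2\,t^2\,n^{-1/2}\Big)^{\frac{p+1}{p+2}}.$$

As in Remark 3.2, this yields [1, Cor. 3.6] with $C=64$ and with $\bar Q,\bar\kappa$ in place of $Q,\kappa$.

## 4 Related Works & Discussion

The estimator and the decoding bound in Eq. (6) come from [2]. The constant $\mathsf A$, the margin condition for discrete losses and the form of the rates come from [1]. The individual estimates in our proof also have precedents, listed below. The contribution is the observation that Eq. (3), applied to $k_x$ and to $g_j^*$, is all the information about ridge regression that the theorem needs.

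**Operator methods.** The analysis in [2] extends that of Caponnetto and De Vito [3]; see also [4, 5]. Concentration of $\frac1n\sum_ik_{x_i}\otimes k_{x_i}$ is standard in this literature, and we use it in Step 3. Those proofs must then control products of the population covariance with a regularized empirical inverse, often under a lower bound on $\lambda$ that depends on $\tau$.

That stage is absent here. The weights in the noise term are bounded deterministically, and the bias passes from the sample to the population by one additive inequality. We need no resolvent identity, operator square root or Bernstein inequality.

**Elementary analyses of ridge regression.** The simplest self-contained treatment we know is that of Mourtada and Rosasco [6]. It starts from the same classical split into bias and noise, and continues with exchangeability, the Sherman–Morrison identity and operator convexity. It gives a bound in expectation, from which Markov's inequality would give a factor $e^{\tau/2}$ where Eq. (2) has $t$. On the other hand, [3] and [6] adapt to the effective dimension of the kernel. Neither the theorem of [1] nor our proof does.

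The bound on $|\alpha(x)|$ in Step 2 follows, up to a constant, from the formula for the Gaussian process posterior variance in Vakili et al. [9, Prop. 1]. They use that formula to control the noise at a fixed point. They bound the noiseless error by the posterior standard deviation, whose rate of decay depends on the kernel and the design. Estimates like Eq. (3) for the residual of a noiseless fit are familiar in spline smoothing [10].

**Low noise.** The proof in [1] adapts Bartlett, Jordan and McAuliffe [11]. It passes through integrability of $1/\gamma$, a bound on the probability of error, and an inequality with the excess risk on both sides. Eq. (8) avoids these steps. It is the thresholding argument of Audibert and Tsybakov for binary plug-in rules [12, Eq. (1.8)], written for a general loss. Faster rates are available when pointwise concentration of $\widehat g$ is known [13].

## Appendix A. Fast rates for general surrogates

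Let $H:[0,\infty)\to[0,\infty)$ be convex and vanish only at $0$. Let $f$ be a predictor with conditional excess risk $\Delta$. If $f$ is decoded from a surrogate with calibration function $H$, then by definition $\mathbb EH(\Delta(X))$ is at most the surrogate excess risk. The improved calibration inequality of [1, Sec. A.3] therefore follows from the next statement.

**Proposition A.1.** *Assume Eq. (7) and let $\varepsilon=\mathcal E(f)-\mathcal E(f^\star)>0$. Then*
$$\mathbb EH(\Delta(X))\ge(\gamma_p\varepsilon^p)^{\frac1{p+1}}\,H\Big(\tfrac12(\varepsilon/\gamma_p)^{\frac1{p+1}}\Big).$$

*Proof.* By convexity, $H(\Delta)/\Delta\ge H(s)/s$ when $\Delta>s>0$. So Eq. (8) holds with $sH(\Delta)/H(s)$ in place of $\Delta^2/s$. Integrating gives
$$\varepsilon\le\gamma_ps^{p+1}+\frac{s}{H(s)}\,\mathbb EH(\Delta(X)).$$
For $s=\frac12(\varepsilon/\gamma_p)^{1/(p+1)}$, the first term is at most $\varepsilon/2$. Hence $\mathbb EH(\Delta(X))\ge\varepsilon H(s)/(2s)$, which is the claim. ∎

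## Appendix B. Necessity of the corrections

Both examples use the binary 0-1 loss $L(z,y)=\frac12-\frac{zy}2$ on $\{-1,1\}$, with $F_z=-z/2$ and $U_y=y$. Here $\mathsf A=\frac12$ and $\gamma=|g^*|$.

**Example B.1 (Both $\bar Q$ and $\bar\kappa$ are needed).** Let $\mathcal X$ be a single point, $k\equiv\kappa^2$ and $\mathbb EY=\theta\in(0,1)$. Then $Q=\theta/\kappa$, so the bound printed in [1, Thm. 3.1] equals $\frac12C\theta\tau^2n^{-1/4}$. The weights $\alpha_i$ are equal and positive, so $\widehat f_n$ is the majority vote. Its excess risk is $\theta$ whenever $\sum_iy_i<0$.

Given $C$, fix $\tau=3$ and an odd $n$ with $n^{1/4}>9C/2$. The printed bound is then smaller than $\theta$, so it fails whenever $\sum_iy_i<0$. As $\theta\to0$, the probability of this event tends to $\frac12$, whereas $8e^{-3}<0.4$.

The argument works for every $\kappa>0$. Choosing $\kappa=1$ shows that $\bar Q$ cannot be replaced by $Q$. Choosing $\kappa=\theta$, so that $Q=1$, shows that $\bar\kappa$ cannot be replaced by $\kappa$. This does not affect [2, Thm. 5], whose constant may depend on the problem.

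**Example B.2 (The margin constant).** The first part of [1, Thm. 3.5] asserts that the $p$-noise condition implies $1/\gamma\in L_p$. Fix $p>0$, let $X$ have distribution function $s^p/\log(e/s)$ on $(0,1]$, and let $\mathbb E[Y\mid X]=X$. Then $\gamma(x)=x$ and the $p$-noise condition holds, but
$$\mathbb E\,\gamma(X)^{-p}\ge\int_0^1\frac{p\,ds}{s\log(e/s)}=\infty.$$
Thm. 3.3 does not need this integrability, and it applies here with $\gamma_p=1$.

Finally, the constant printed in [1] as $\gamma_p=\|1/\gamma\|_{L_p}$ should be its $p$-th power, which is what the Hölder step in that proof gives. To see that the power is needed, multiply $L$ and $F$ by $\eta>0$. The left side of the comparison inequality scales as $\eta$. With the printed constant, the right side scales as $\eta^{(2p+1)/(p+2)}$. These exponents agree only for $p=1$.
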